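# Limits of Strong Formulations for Classification Trees with a Feature Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer optimization is attractive for learning classification trees because it accepts side constraints, such as a budget $C$ on the number of distinct features used. Without a budget, trees of depth $d$ on $F$ binary features have an exact linear formulation with $O(F^d)$ inequalities. We ask how strong a linear relaxation can be once the budget is imposed. We consider two classes, fix $d$ and $C$, let $F$ grow, and allow the relaxation to depend on the dataset but not on the weights of the datapoints in the objective.

Let $h=d-\lceil\log_2C\rceil$. For large $h$ and $C\ge h^2$, we determine the trade-off between size and strength. If a relaxation with $F^{(1-\tau/h)C}$ inequalities reports nearly perfect accuracy, the best guarantee that it can offer on the true accuracy tends to $\frac12+\frac12(1+\tau)e^{-\tau}$, for each fixed $\tau>0$. It follows that, for budgets between a large constant and a small constant multiple of $2^d$, relaxations with $F^{(1-\varepsilon)C}$ inequalities cannot separate accuracy $1-\varepsilon$ from accuracy $\frac12+\varepsilon$, even on datasets of size polynomial in $F$. Enumerating all feature subsets is thus nearly optimal, and the size required can be doubly exponential in the depth.

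## 1. Introduction

### 1.1. Motivation & Related Work

A classification tree is easier to inspect, and cheaper to deploy, when it relies on few measurements. Bounding the depth limits the number of features consulted for one datapoint, but the whole tree may still use $2^d-1$ of them. A *feature budget* limits this total. Aghaei et al. (2019) use such a budget, and it is one of the interpretability constraints that Aghaei, Gómez, and Vayanos (2021, Section 4.1) add to their mixed-integer optimization (MIO) model.

*Flow-Based Formulations.* Aghaei et al. (2021) represent each correctly classified datapoint by a unit of flow. On binary data, their linear optimization (LO) relaxation is stronger than those of Bertsimas and Dunn (2017) and Verwer and Zhang (2019). The budget does not link datapoints, so their Benders' decomposition still applies when it is present. Alston et al. (2022) and Tu et al. (2026) develop further formulations and valid inequalities.

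*Exact Linear Formulations.* Without a budget, the two subtrees of a node can be optimized separately. Dynamic programming exploits this fact, see, e.g., Demirović et al. (2022). Tu and Fan (2026) use it to obtain an integral LO formulation with $O(F^d)$ inequalities for fixed $d$. Their result permits restrictions that involve a node and its ancestors. A feature budget is not of this kind.

*Lower Bounds.* Conditional running-time lower bounds for learning trees appear in Ordyniak and Szeider (2021) and Koch et al. (2023). Unconditional bounds on formulation size go back to Yannakakis (1991). Chan et al. (2016) and Kothari et al. (2017) derive such bounds for constraint satisfaction from gaps for the hierarchy of Sherali and Adams (1990). Kothari and Lin (2026) and Pelleriti and Pokutta (2026) obtain nearly exponential and exponential bounds that also cover semidefinite formulations. These results identify the exponent of the size at best up to a constant factor.

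### 1.2. Discussion

Aghaei et al. (2021) point out that small size and strength are competing goals. In the unconstrained problem, full strength costs at most $O(F^d)$ inequalities. With a budget, the evident exact formulation lists all feasible trees and has $O(F^C)$ inequalities. Since $C$ can be of order $2^d$, the difference is large.

A datapoint still meets only $d$ tests, so one might expect a formulation of size $F^{O(d)}$ to give a useful bound. We show that this fails in the worst case, and we locate the size at which useful bounds begin. The transition takes place within a factor $1-\Theta(1/h)$ of the exponent $C$, so arguments that lose a constant factor in the exponent cannot detect it. We know of no earlier lower bound on the size of relaxations for trees with a feature budget.

### 1.3. Proposed Approach & Contributions

Our results concern two classes, relaxations that do not depend on the objective weights, and $F$ large relative to $d$ and $C$.

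*(a)* For large $h=d-\lceil\log_2C\rceil$ and $C\ge h^2$, we give a relaxation of size $F^{(1-\tau/h)C}$. Rounding retains nearly a fraction $(1+\tau)e^{-\tau}$ of the advantage over random guessing that it reports.

*(b)* In the same range, we prove that no relaxation of this size has an asymptotically better guarantee. This holds even if the rounding may return any classifier on $C$ features.

*(c)* We deduce that, for budgets between a large constant and a small constant multiple of $2^d$, every relaxation of size $F^{(1-\varepsilon)C}$ is almost uninformative in the worst case. This covers all strengthenings of the flow formulation up to that size.

The main new ingredient is a sparse system of linear equations in which local consistency and global unsatisfiability match the rounding in *(a)*. It combines the exterior-algebra rank bounds of Kalai (1985), an expander construction in the style of Sipser and Spielman (1996), and the closure argument of Grigoriev (2001) and Schoenebeck (2008). We turn equations into datapoints by parity tests, as in Håstad (2001). To reach arbitrary relaxations, we adapt the method of Göös et al. (2016) and Kothari et al. (2017) so that it loses almost nothing in the exponent.

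Section 2 states the results. Sections 3 and 4 prove the upper and the lower bound. Two longer proofs are in the electronic companion.

## 2. Relaxations under a Feature Budget

### 2.1. Trees and Relaxations

A dataset consists of pairs $(x^i,y^i)\in\{0,1\}^F\times\{0,1\}$, $i\in\mathcal I$. A *weighting* $\omega$ is a probability distribution on $\mathcal I$. The accuracy of a classifier is the weight of the datapoints that it labels correctly. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (Feasible Tree).** A tree is *feasible* if it has depth at most $d$, tests one feature at each branching node, and tests at most $C$ distinct features in total. For such a tree $T$, the vector $g(T)\in\{0,1\}^{\mathcal I}$ indicates the correctly classified datapoints. We let $\mathrm{OPT}(\omega)=\max_T\omega^\top g(T)$.

These are the trees allowed by formulation (7) and constraint (9) of Aghaei et al. (2021).

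**Definition 2 (Relaxation).** A *relaxation* for a dataset is a polyhedron $\mathcal Q$, in the variables $g\in\mathbb R^{\mathcal I}$ and any auxiliary variables, whose projection on $g$ contains $g(T)$ for every feasible tree $T$. Its *size* is its number of inequalities; equations are not counted. We let $\mathrm{LO}(\mathcal Q,\omega)$ be the supremum of $\omega^\top g$ over $\mathcal Q$.

A constant prediction shows that $\mathrm{LO}(\mathcal Q,\omega)\ge\mathrm{OPT}(\omega)\ge\frac12$. For fixed $d$ and $C$ there are $O(F^C)$ feasible trees, so their convex combinations form an exact relaxation of size $O(F^C)$.

### 2.2. The Trade-off between Size and Strength

Let
$$\beta(\tau):=(1+\tau)e^{-\tau}.$$

**Theorem 1.** *For every $\tau>0$ and $\varepsilon\in(0,\frac12)$ there is $h_0$ with the following property. Suppose that $h:=d-\lceil\log_2C\rceil\ge h_0$, that $C\ge h^2$, and that $F$ is sufficiently large in terms of $\tau,\varepsilon,d,C$.*

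*(i) Every dataset with $F$ features has a relaxation $\mathcal Q$ of size at most $F^{(1-\tau/h)C}$ such that, for all weightings $\omega$,*
$$\mathrm{OPT}(\omega)-\tfrac12\ \ge\ (\beta(\tau)-\varepsilon)\left(\mathrm{LO}(\mathcal Q,\omega)-\tfrac12\right).$$

*(ii) There is a dataset with $F$ features and at most $F^{2h^3}$ datapoints for which the following holds. For every relaxation $\mathcal Q$ of size at most $F^{(1-\tau/h)C}$, there is a weighting $\omega$ with $\mathrm{LO}(\mathcal Q,\omega)\ge1-\varepsilon$ under which every classifier that depends on at most $C$ features has accuracy at most $\frac12+\frac12\beta(\tau)+\varepsilon$.*

**Example 1.** In the limit described by Theorem 1, suppose that the relaxation reports an accuracy close to 100%. With $F^{(1-1/h)C}$ inequalities, the best possible guarantee on the true accuracy is about 86.8%. With $F^{(1-5/h)C}$ inequalities, it is about 52.0%.

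**Corollary 1.** *For every $\varepsilon\in(0,\frac12)$ there is an integer $\kappa$ such that, if $\kappa\le C\le2^{d-\kappa}$ and $F$ is sufficiently large, some dataset with $F$ features and at most $F^\kappa$ datapoints has the following property. Every relaxation $\mathcal Q$ of size at most $F^{(1-\varepsilon)C}$ admits a weighting with $\mathrm{LO}(\mathcal Q,\omega)\ge1-\varepsilon$ and $\mathrm{OPT}(\omega)\le\frac12+\varepsilon$.*

*Proof.* Choose $\tau$ with $\beta(\tau)\le\varepsilon$ and an integer $h\ge\max\{h_0(\tau,\varepsilon/2),\tau/\varepsilon\}$. Let $\kappa=2h^3$. Then $C\ge h^2$ and $d':=h+\lceil\log_2C\rceil\le d$. A relaxation for depth $d$ is also one for depth $d'$. Apply Theorem 1(ii) with depth $d'$ and error $\varepsilon/2$. Its accuracy bound covers all classifiers on $C$ features, and hence all feasible trees of depth $d$. ∎

For $C=2^{d-\kappa}$, the size in Corollary 1 is $F^{\Omega(2^d)}$. On this dataset the flow relaxation has size $O(F^\kappa)$, and the formulation of Tu and Fan (2026) has size $O(F^d)$. Once $C>2\max\{\kappa,d\}$, the corollary applies to both and to their intersection.

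**Remark 1.** Independence from the objective is the usual assumption in the study of extended formulations. Without it, the single inequality $\omega^\top g\le\mathrm{OPT}(\omega)$ would be exact. Our hard weightings are rational, so they can be read as multiplicities of datapoints. We make no claim about branching, about cuts selected after seeing $\omega$, or about semidefinite relaxations. The threshold on $F$ in our proofs is very large.

Below, $o(1)$ refers to $h\to\infty$ with $\tau$ and $\varepsilon$ fixed, uniformly in $C\ge h^2$.

## 3. A Relaxation Attaining the Trade-off

We view the budget as $C$ *slots*, each to be filled with a feature. A *template* is a binary tree of depth at most $d$ with a slot at each branching node and a class at each leaf. The feasible trees are exactly the templates with their slots filled. The number of templates does not depend on $F$. We apply a Sherali–Adams relaxation to the slots and round it by conditioning, a standard device, see, e.g., Barak et al. (2011).

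*Proof of Theorem 1(i).* Let $r=\lceil(1-\tau/h)C\rceil-1$. For large $h$ we have $r\ge d$.

For each template $\theta$ and each set $\mathcal S$ of at most $r$ slots, introduce a nonnegative measure $\mu_{\theta,\mathcal S}$ on $[F]^{\mathcal S}$. Require that its marginal on each $\mathcal S'\subseteq\mathcal S$ be $\mu_{\theta,\mathcal S'}$, and that $\sum_\theta\mu_{\theta,\emptyset}=1$. For a leaf $l$, let $\mathcal S(l)$ be the set of slots on its path. Set
$$g^i=\sum_\theta\ \sum_{\text{leaves }l\text{ of }\theta\text{ with class }y^i}\mu_{\theta,\mathcal S(l)}\big(\text{fillings that route }x^i\text{ to }l\big).$$
This is a relaxation of size $O(F^r)$, which is at most $F^{(1-\tau/h)C}$ for large $F$.

Fix $\omega$. Some optimal solution uses a single template; call its distributions $\mu_{\mathcal S}$. Given a filling of $\mathcal S(l)$, let $\Delta_l$ be the correctly classified weight at $l$ minus the misclassified weight at $l$. By consistency of the marginals, the probabilities that a given datapoint reaches the various leaves sum to one. Therefore
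$$2\,\mathrm{LO}(\mathcal Q,\omega)-1=\sum_l\mathbb E_{\mu_{\mathcal S(l)}}\Delta_l\le\sum_l\mathbb E_{\mu_{\mathcal S(l)}}|\Delta_l|.\tag{1}$$

Let $c=\lceil\log_2C\rceil-\lceil2\log_2h\rceil\ge0$. Reserve $2^c\le2C/h^2$ slots, including all those in the first $c$ levels of the template. Among the other $C'=C-2^c$ slots, choose a uniformly random set $\mathcal O$ of size $s=C-r+1$.

Fill the $r-1$ slots outside $\mathcal O$ according to their joint distribution. Then fill each slot of $\mathcal O$ independently, from its conditional distribution given those $r-1$ features. Finally, assign to each leaf its weighted majority class. The result is a feasible tree of accuracy $\frac12+\frac12\sum_l|\Delta_l|$.

If $\mathcal S(l)$ has at most one slot in $\mathcal O$, its filling has distribution $\mu_{\mathcal S(l)}$. A path has at most $h'=d-c=(1+o(1))h$ unreserved slots, and $s=(\tau+o(1))C/h$. So this event has probability at least
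$$\frac{\binom{C'-s}{h'}+s\binom{C'-s}{h'-1}}{\binom{C'}{h'}}=\beta(\tau)+o(1).$$
Taking expectations and using (1) proves the claim. ∎

## 4. Hard Datasets via Locally Consistent Equations

The constant $\beta(\tau)$ arose as the probability that a Poisson variable of mean $\tau$ is at most one. We now describe equations for which this probability cannot be exceeded, and then encode them in a dataset.

### 4.1. Linear Systems

**Definition 3 (Linear System).** A *linear system* has $n$ slots, each taking a value $a_v$ in a finite $\mathbb F_2$-vector space $\Sigma$, and a finite collection of constraints. Constraint $e$ has a nonempty scope $\mathcal S_e\subseteq[n]$ and reads
$$\sum_{v\in\mathcal S_e}L_{e,v}(a_v)=b_e,$$
where the $L_{e,v}$ are linear maps into a finite $\mathbb F_2$-vector space containing $b_e$.

The system is *$r$-consistent* if all scopes have size at most $r$ and there are distributions $\mu_{\mathcal S}$ on $\Sigma^{\mathcal S}$, $|\mathcal S|\le r$, with consistent marginals, such that each $\mu_{\mathcal S_e}$ is supported on solutions of $e$.

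A classifier may spend several features on one slot and combine them. The next notion accounts for this.

**Definition 4 (Covering).** A *list* is a set of pairs $(v,a)\in[n]\times\Sigma$. It *covers* constraint $e$ if $e$ has a solution in which each $a_v$, $v\in\mathcal S_e$, is the sum of an odd number of values listed for $v$.

**Proposition 1.** *Fix $\tau,\varepsilon>0$. Let $h=d-\lceil\log_2C\rceil$ be sufficiently large, let $C\ge h^2$, and let $r=\lceil(1+h^{-2})(1-\tau/h)C\rceil$. There are an integer $q$ and an $r$-consistent linear system with $n=C-q$ slots, at most $2^q$ constraints, and scopes of size at most $t=d-q<h$, in which every list of at most $C$ pairs covers at most a fraction $\beta(\tau)+\varepsilon$ of the constraints.*

The proof is in Electronic Companion EC.1.

### 4.2. From Linear Systems to Datasets

Fix an $r$-consistent system. A character of $\Sigma^n$ is a product $\psi=\prod_v\psi_v$ of $\pm1$-valued characters of $\Sigma$. Its support is $\operatorname{supp}\psi=\{v:\psi_v\not\equiv1\}$. Define
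$$\varphi=\sum_{\psi:\,|\operatorname{supp}\psi|\le r}\big(\mathbb E_{\mu_{\operatorname{supp}\psi}}\psi\big)\,\psi .$$
Expectations without a subscript are uniform. By orthogonality of characters,
$$\mathbb E[\varphi f]=\mathbb E_{\mu_{\mathcal S}}f\quad\text{whenever $f$ depends only on a set $\mathcal S$ of at most $r$ slots.}\tag{2}$$

Each slot will have $m$ candidate features, and the weighting will decide which value each of them represents. Let $\ell\ge1$ be an integer and let $m\ge2\ell$ be a power of two. Let $\mathcal C$ consist of the functions $j\mapsto\operatorname{Tr}(p(j))$ from $\mathbb F_m$ to $\mathbb F_2$, where $p$ is a polynomial over $\mathbb F_m$ of degree less than $2\ell$. This is a linear space that contains the constants and has at most $m^{2\ell}$ elements. A uniform member has independent uniform values at any $2\ell$ points.

A *decoding* is a tuple $\sigma$ of maps $\sigma_v:\mathbb F_m\to\Sigma$, $v\in[n]$, all of whose binary coordinates lie in $\mathcal C$. For $j\in\mathbb F_m^n$, let $\sigma(j)=(\sigma_v(j_v))_{v\in[n]}$. For a uniform decoding, $\sigma(j)$ is uniform on $\Sigma^n$.

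**Proposition 2.** *Let $f:\Sigma^n\to[0,1]$ satisfy $\mathbb E[\varphi f]<0$. If the matrix with entries $f(\sigma(j))$, indexed by $\sigma$ and $j$, is a sum of $N$ nonnegative matrices of rank at most one, then*
$$N=\Omega\big(m^{(r+1)\ell/(\ell+1)}\big),$$
*where the constant does not depend on $m$.*

The proof is in Electronic Companion EC.2.

*Proof of Theorem 1(ii).* Take the system of Proposition 1 and $\ell=h^2$. Let $m$ be the largest power of two with $q+nm\le F$, so that $m=\Theta(F)$.

*Dataset.* There are $q$ address features and a feature $(v,j)$ for each $v\in[n]$ and $j\in\mathbb F_m$. Any remaining features are zero. Give the constraints distinct addresses in $\{0,1\}^q$.

Include one datapoint for each constraint $e$, each tuple $(c_v)_{v\in\mathcal S_e}$ of members of $\mathcal C$, and each label $y$. Its address is that of $e$. Its feature $(v,j)$ equals $c_v(j)$ if $v\in\mathcal S_e$ and zero otherwise. Since $t<h$, there are at most $2^{q+1}m^{2\ell t}\le F^{2h^3}$ datapoints for large $F$.

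*Weightings.* Given a decoding $\sigma$, draw independently and uniformly a constraint $e$, a linear functional $\chi$ on the space containing $b_e$, and bits $u_v$, $v\in\mathcal S_e$. Let $\omega_\sigma$ be the distribution of the datapoint with constraint $e$ and
$$c_v=\chi\circ L_{e,v}\circ\sigma_v+u_v\in\mathcal C,\qquad y=\chi(b_e)+\sum_{v\in\mathcal S_e}u_v .$$

*Accuracy of arbitrary classifiers.* Consider a classifier on at most $C$ features. List the pair $(v,\sigma_v(j))$ for each feature $(v,j)$ that it uses. Given $e$, the label and these features are linear forms in the uniform vector $(\chi,u)$.

Suppose that the label is a sum of some of these forms. Comparing coefficients of $u_v$ shows that the sum has an odd number of terms from each $v\in\mathcal S_e$. Comparing coefficients of $\chi$ then shows that the list covers $e$. Hence, if $e$ is not covered, the label is uniform and independent of all the features used. The accuracy under $\omega_\sigma$ is therefore at most $\frac12+\frac12(\beta(\tau)+\varepsilon)$, for every $\sigma$.

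*Value of the relaxation.* For $j\in\mathbb F_m^n$, let $T_j$ be the tree that reads the address of $e$, reads the features $(v,j_v)$ for $v\in\mathcal S_e$, and predicts their parity. It has depth at most $q+t=d$ and uses at most $q+n=C$ features, so it is feasible.

Given $e$, this tree is always correct if $\sigma(j)$ satisfies $e$, and is correct with probability $\frac12$ otherwise. Writing $\operatorname{val}(a)$ for the fraction of constraints satisfied by $a$, we get
$$\omega_\sigma^\top g(T_j)=\tfrac12+\tfrac12\operatorname{val}(\sigma(j)).$$

Suppose that $\mathcal Q$ has size $N$ and $\mathrm{LO}(\mathcal Q,\omega_\sigma)<1-\varepsilon$ for all $\sigma$. By duality, the function $1-\varepsilon-\omega_\sigma^\top g$ equals, on $\mathcal Q$, a nonnegative constant plus a nonnegative combination of the $N$ slacks. Evaluate this identity at a fixed lift of each $g(T_j)$. It follows that, for $f=\frac12-\varepsilon-\frac12\operatorname{val}$, the matrix $f(\sigma(j))$ is a sum of $N+1$ nonnegative matrices of rank at most one.

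In particular, $f$ takes values in $[0,1]$. By (2), $\mathbb E\varphi=\mathbb E[\varphi\operatorname{val}]=1$, so $\mathbb E[\varphi f]=-\varepsilon$. Proposition 2 gives $N+1=\Omega(F^{(r+1)\ell/(\ell+1)})$. This exponent is strictly greater than $(1-\tau/h)C$, so $N>F^{(1-\tau/h)C}$ for large $F$. ∎

## 5. Conclusion

We determined how far the LO relaxation of a two-class tree model can be strengthened under a feature budget, for large $h$, $C\ge h^2$, and $F\to\infty$. Among relaxations that do not depend on the weights, the worst-case guarantee goes from trivial to exact as the exponent of the size crosses a window of width $\Theta(C/h)$ below $C$. A constraint that is simple to add to the flow formulation can thus raise the size needed for an informative bound from at most $O(F^d)$ to $F^{\Omega(2^d)}$. The corresponding trade-off for semidefinite relaxations is not settled by our arguments.

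# E-Companion

## EC.1. Proof of Proposition 1

We first construct the system, then prove that it is $r$-consistent, and finally bound the fraction of constraints that a list can cover.

### EC.1.1. Construction

*Parameters.* Fix an integer $k\ge2$ with $\tau/(k+1)\le\varepsilon/2$. Set
$$B=h^{k+6},\qquad D=h^5,\qquad\gamma=h^{-2},\qquad q'=\lceil(k+4)\log_2B\rceil,\qquad q=\lceil\log_2C\rceil+q'.$$
Then $t=h-q'=(1-o(1))h$ and $n=C-q=(1-o(1/h))C$. Also set
$$\rho=\left\lceil\Big(\frac rn+2\gamma\Big)B\right\rceil=\Big(1-\frac{\tau+o(1)}h\Big)B.$$
For large $h$ we have $k\le t\le r\le n$ and $t\le\rho\le B$.

*Blocks and ports.* Marcus et al. (2018) prove that, for every $n$ and every $B\ge3$, some $B$-regular bipartite multigraph with $n$ vertices on each side has second singular value at most $2\sqrt{B-1}$. Take the slots as one side, and call the vertices on the other side *blocks*. Split the edges into $B$ perfect matchings. The *port* $(K,i)$ is the edge at block $K$ in matching $i$, and it is *attached* to a slot $v(K,i)$.

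Let $m_K(\mathcal S)$ count the ports of $K$ attached to a set $\mathcal S$ of slots. The singular value bound gives
$$\sum_K\big(m_K(\mathcal S)-B|\mathcal S|/n\big)^2\le4B|\mathcal S|.\tag{EC.1}$$

*Checks.* Let $\mathbb K$ be a finite field of characteristic two with distinct elements $\alpha_1,\dots,\alpha_B$. Let $Y=\mathbb K^\rho$ and $p_i=(1,\alpha_i,\dots,\alpha_i^{\rho-1})$. Any $\rho$ of the vectors $p_i$ are independent.

A set used as a subscript on a family of vectors denotes their exterior product, as in $p_I=\bigwedge_{i\in I}p_i$. Signs play no role in characteristic two. Recall that the products of distinct subsets of an independent family are independent.

Let $W$ be a $\mathbb K$-vector space with a basis vector $b_{K,J}$ for each block $K$ and each $k$-set $J\subseteq[B]$. A value of slot $v$ consists of

- a $\mathbb K$-linear map $A_{v,i}:\bigwedge^{k-1}Y\to W$ for each $i\in[B]$, and
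- a polynomial $z_{v,I}$ of degree less than $D$, with coefficients in $W$, for each $(k-1)$-set $I\subseteq[B]$.

Thus a value is a tuple of unknowns in $W$, and these tuples form the space $\Sigma$. The *check* $(K,J)$ is the equation
$$\sum_{i\in J}\Big(A_{v(K,i),i}(p_{J\setminus i})+z_{v(K,i),J\setminus i}(\alpha_i)\Big)=b_{K,J}.\tag{EC.2}$$
It is linear in the unknowns, with coefficients in $\mathbb K$. The maps $A$ are responsible for the constant $\beta(\tau)$. The polynomials $z$ ensure that no contradiction can be derived from a small fraction of the blocks.

*Constraints.* Given a set $U_J\subseteq\mathbb F_2^{hB}$ for each $k$-set $J\subseteq[B]$, each empty or affine, form the family
$$\Big\{E\subseteq[B]:\ |E|=t,\ \bigcap_{J\subseteq E}U_J\ne\emptyset\Big\}.\tag{EC.3}$$
Each $U_J$ is described by $hB+1$ equations. So there are at most $2^{B^k(hB+1)^2}\le2^{B^{k+3}}$ such families.

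Sample $2^{q'}\ge B^{k+4}$ independent uniform $t$-subsets of $[B]$. By Hoeffding's inequality, the frequency of a given family in the sample exceeds its density by more than $B^{-1/2}$ with probability at most $\exp(-2B^{k+3})$. We can therefore fix a sample $\mathcal E$ for which this happens to no family (EC.3).

For each block $K$ and each $E\in\mathcal E$, constraint $(K,E)$ is the conjunction of the checks $(K,J)$ with $J\subseteq E$. Its scope is $\{v(K,i):i\in E\}$, of size at most $t$. There are $n2^{q'}\le2^q$ constraints.

### EC.1.2. Consistency

Consider a combination of the checks with coefficients $\lambda_{K,J}\in\mathbb K$. Its *support* is the set of slots having an unknown with a nonzero coefficient in the combined equation. We say that $\lambda$ *uses* port $(K,i)$ if $\lambda_{K,J}\ne0$ for some $J\ni i$.

Suppose that $\lambda$ uses $(K,i)$ and that $v=v(K,i)$ is outside its support. Two facts follow.

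(a) *More than $\rho$ ports of $K$ are used.* The map $A_{v,i}$ occurs only in checks of $K$, so $\sum_{J\ni i}\lambda_{K,J}\,p_{J\setminus i}=0$. If at most $\rho$ ports of $K$ were used, the products with nonzero coefficients in this sum would be independent.

(b) *More than $D$ ports attached to $v$ are used.* Take $J\ni i$ with $\lambda_{K,J}\ne0$. The polynomial $z_{v,J\setminus i}$ occurs in at most one term for each port attached to $v$, and these terms evaluate it at distinct points. Evaluations at $D$ or fewer points are independent, so they cannot cancel.

Let $|\mathcal S|\le r$. Call $K$ *heavy* for $\mathcal S$ if $m_K(\mathcal S)>(r/n+\gamma)B$, and let $\mathcal H(\mathcal S)$ be the set of heavy blocks. Put $u=nD/(4B)$. By (EC.1), for $h\ge32$,
$$|\mathcal H(\mathcal S)|\le4nh^4/B\le u/2.\tag{EC.4}$$
For $\lambda$ supported in $\mathcal S$, let $\mathcal J_{\mathcal S}(\lambda)$ be the set of blocks with a used port attached outside $\mathcal S$.

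**Lemma EC.1.** *If $|\mathcal J_{\mathcal S}(\lambda)|\le2u$, then $|\mathcal J_{\mathcal S}(\lambda)|\le2|\mathcal H(\mathcal S)|\le u$.*

*Proof.* Otherwise, more than half of the blocks of $\mathcal J=\mathcal J_{\mathcal S}(\lambda)$ are not heavy. Let $\mathcal T$ be the set of slots outside $\mathcal S$ with a used port, and let $\nu=\sum_{K\in\mathcal J}m_K(\mathcal T)$.

By (a), each block of $\mathcal J$ that is not heavy has more than $\gamma B$ used ports attached outside $\mathcal S$. Hence $\nu\ge\gamma B|\mathcal J|/2>0$. By (b), $\nu\ge D|\mathcal T|$. Now (EC.1) and the Cauchy–Schwarz inequality give
$$\nu\le\frac{B|\mathcal J||\mathcal T|}n+2\sqrt{B|\mathcal J||\mathcal T|}\le\frac\nu2+\nu\sqrt{\frac8{\gamma D}}<\nu,$$
a contradiction. ∎

Define
$$\mathcal D_{\mathcal S}=\{\lambda\text{ supported in }\mathcal S:\ |\mathcal J_{\mathcal S}(\lambda)|\le u\}.$$
By Lemma EC.1, this set is closed under addition, so it is a subspace. It contains every single check whose ports are all attached to $\mathcal S$. Since $\mathcal H(\emptyset)=\emptyset$, the lemma also gives $\mathcal D_\emptyset=\{0\}$.

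We claim that, for $\mathcal S'\subseteq\mathcal S$,
$$\mathcal D_{\mathcal S'}=\{\lambda\in\mathcal D_{\mathcal S}:\ \lambda\text{ is supported in }\mathcal S'\}.\tag{EC.5}$$
The left side is contained in the right side because $\mathcal J_{\mathcal S}(\lambda)\subseteq\mathcal J_{\mathcal S'}(\lambda)$. Conversely, take $\lambda$ in the right side. By (a), a block in $\mathcal J_{\mathcal S'}(\lambda)\setminus\mathcal J_{\mathcal S}(\lambda)$ has more than $\rho$ used ports. They are all attached to $\mathcal S$, so the block is heavy for $\mathcal S$. Thus $|\mathcal J_{\mathcal S'}(\lambda)|\le3u/2$, and Lemma EC.1 gives $\lambda\in\mathcal D_{\mathcal S'}$.

Taking $\mathcal S'=\emptyset$ in (EC.5) shows that the equations in a basis of $\mathcal D_{\mathcal S}$ have independent left sides. They are therefore solvable. Let $\mu_{\mathcal S}$ be uniform on their solutions in $\Sigma^{\mathcal S}$.

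Extend a basis of $\mathcal D_{\mathcal S'}$ to a basis of $\mathcal D_{\mathcal S}$. By (EC.5), the added equations remain independent when restricted to the unknowns of $\mathcal S\setminus\mathcal S'$. All solutions on $\mathcal S'$ thus have the same positive number of extensions, so the marginals are consistent. Each constraint consists of checks that belong to the space $\mathcal D$ of its scope. This proves $r$-consistency.

### EC.1.3. Covering

Fix a list of at most $C$ pairs. Give each port a copy of the values listed for its slot. Let $N_K$ be the total number of values at the ports of $K$, so that $\sum_KN_K\le BC$.

Call a $t$-set $E\subseteq[B]$ *attainable in $K$* if one can choose a sum of an odd number of values at each port $i\in E$ so that all checks $(K,J)$, $J\subseteq E$, hold. Here the sum chosen at port $i$ is used in term $i$ of (EC.2). If constraint $(K,E)$ is covered, then $E$ is attainable in $K$. Let $\bar\beta$ be the fraction of all pairs $(K,E)$, with $E$ any $t$-set, that are attainable.

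*Removing the sample.* A choice of sums in block $K$ is a vector in $\mathbb F_2^{N_K}$. The choices that are odd on each port of $J$ and satisfy check $(K,J)$ form an empty or affine set. Hence, if $N_K\le hB$, the attainable sets form a family (EC.3). By Markov's inequality, this holds for all but a fraction $o(1)$ of the blocks. The list therefore covers at most a fraction $\bar\beta+o(1)$ of the constraints. It remains to show that
$$\bar\beta\le\beta(\tau)+\frac\tau{k+1}+o(1).\tag{EC.6}$$

*A map with a small kernel.* Let $e_1,\dots,e_B$ be the standard basis of $\mathbb K^B$, and let $P_0:\mathbb K^B\to Y$ send $e_i$ to $p_i$. For fixed $K$, identify the span $W_K$ of the vectors $b_{K,J}$ with $\bigwedge^k\mathbb K^B$ through $b_{K,J}=e_J$. Define $\Theta_K:\bigwedge^t\mathbb K^B\to W_K\otimes\bigwedge^{t-k}Y$ by
$$\Theta_K(y_1\wedge\dots\wedge y_t)=\sum_{J\subseteq[t],\,|J|=k}y_J\otimes(P_0y)_{[t]\setminus J}.$$
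The right side is multilinear. If two arguments coincide, exchanging their indices pairs off equal terms, and the terms fixed by the exchange are zero. So it is alternating, and $\Theta_K$ is well defined.

Take the basis of $\mathbb K^B$ formed by $e_1,\dots,e_\rho$ and $B-\rho$ vectors of $\ker P_0$. The product of a $t$-subset of this basis has a nonzero image exactly when it includes at most $k$ kernel vectors. Different subsets have images that involve disjoint sets of basis tensors. Thus $\dim\ker\Theta_K$ is the number of $t$-subsets with more than $k$ kernel vectors. By Markov's inequality,
$$\dim\ker\Theta_K\le\frac{t(B-\rho)}{(k+1)B}\binom Bt.\tag{EC.7}$$

*A map with a small image.* Let $V_K$ be a $\mathbb K$-vector space with one basis vector for each of the $N_K$ values at the ports of $K$. Define linear maps $P$ and $A$ on $V_K$ as follows. The basis vector of a value at port $i$ is sent by $P$ to $p_i$, and by $A$ to the $i$th linear map in that value. Define $\Psi_K:\bigwedge^tV_K\to W\otimes\bigwedge^{t-k}Y$ by
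$$\Psi_K(x_1\wedge\dots\wedge x_t)=\sum_{J\subseteq[t],\,|J|=k}\ \sum_{l\in J}A(x_l)\big((Px)_{J\setminus l}\big)\otimes(Px)_{[t]\setminus J}.$$
This is well defined by the same pairing argument.

Each term applies $P$ to all arguments but one, so $\Psi_K$ vanishes when two arguments lie in $\ker P$. There is a basis of $V_K$ with $(N_K-\rho)_+$ vectors in $\ker P$ and at most $\rho$ further vectors. Therefore
$$\operatorname{rank}\Psi_K\le\binom\rho t+(N_K-\rho)_+\binom\rho{t-1}.\tag{EC.8}$$

*Comparing the two maps.* Let $W'\subseteq W$ be spanned by the coefficients of all polynomials in the listed values. Then $\dim W'\le CDB^{k-1}$.

Suppose that $E$ is attainable in $K$, and let $x_i\in V_K$ represent the sum chosen at port $i\in E$. It has an odd number of terms, so $Px_i=p_i$. By (EC.2),
$$\Psi_K(x_E)\equiv\sum_{J\subseteq E}b_{K,J}\otimes p_{E\setminus J}=\Theta_K(e_E)\pmod{W'\otimes\textstyle\bigwedge^{t-k}Y}.$$
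The attainable pairs index independent vectors $e_E$ in $\bigoplus_K\bigwedge^t\mathbb K^B$. The map $\bigoplus_K\Theta_K$ sends their span into the sum of $W'\otimes\bigwedge^{t-k}Y$ and the images of the maps $\Psi_K$. Since $W=\bigoplus_KW_K$, its kernel is $\bigoplus_K\ker\Theta_K$. Hence
$$\bar\beta\,n\binom Bt\le\sum_K\big(\operatorname{rank}\Psi_K+\dim\ker\Theta_K\big)+CDB^{k-1}\binom\rho{t-k}.$$

Our parameters satisfy
$$\frac{\binom\rho t}{\binom Bt}=e^{-\tau}+o(1),\qquad\frac{\binom\rho{t-1}}{\binom\rho t}=(1+o(1))\frac hB,\qquad\frac{\binom\rho{t-k}}{\binom Bt}\le\Big(\frac{2h}B\Big)^k,$$
and $(2h)^kD/B=2^k/h$. Together with (EC.7) and (EC.8), these give
$$\bar\beta\le(e^{-\tau}+o(1))\Big(1+\frac h{nB}\sum_K(N_K-\rho)_+\Big)+\frac\tau{k+1}+o(1).\tag{EC.9}$$

*Averaging over blocks.* Let $\mathcal S_0$ be the set of slots with at least one listed value.

If $|\mathcal S_0|\le r$, then by (EC.4) all but a fraction $o(1)$ of the blocks have at most $\rho$ ports that carry a value. Hence $\bar\beta\le\binom\rho t/\binom Bt+o(1)=e^{-\tau}+o(1)$, which implies (EC.6).

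If $|\mathcal S_0|>r$, then $B|\mathcal S_0|/n\ge\rho-2\gamma B-1$. Since $N_K\ge m_K(\mathcal S_0)$, inequality (EC.1) gives
$$\frac1n\sum_K(\rho-N_K)_+\le2\gamma B+1+2\sqrt B=o(B/h).$$
Consequently,
$$\frac1n\sum_K(N_K-\rho)_+\le\frac{BC}n-\rho+o(B/h)=(\tau+o(1))\frac Bh.$$
Substitution in (EC.9) gives (EC.6). As $\tau/(k+1)\le\varepsilon/2$, the proposition follows. ∎

## EC.2. Proof of Proposition 2

Let $H=|\Sigma|^n$, $R=m^{1/(\ell+1)}$, and $\delta=R/m=R^{-\ell}$. Every Fourier coefficient of $\varphi$ has absolute value at most one, so $|\varphi|\le H$. Put $\eta=-\mathbb E[\varphi f]/(2H)>0$. Constants in $O(\cdot)$ may depend on $n,\Sigma,\ell,\eta$, but not on $m$.

We show that, for every set $\mathcal A$ of decodings and every $\mathcal B\subseteq\mathbb F_m^n$,
$$\mathbb E\big[\varphi(\sigma(j))\,1_{\mathcal A}(\sigma)1_{\mathcal B}(j)\big]\ge-\eta H\Pr(\mathcal A)\Pr(\mathcal B)-O(\delta^{r+1}).\tag{EC.10}$$

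*Partitioning $\mathcal B$.* We use the density-restoring partition of Göös et al. (2020). Let $\mathcal B'$ be the part of $\mathcal B$ not yet assigned. Choose an inclusion-maximal set $J\subseteq[n]$, possibly empty, for which some $z$ satisfies $\Pr_{j\in\mathcal B'}(j_J=z)\ge R^{-|J|}$. Remove the piece $\mathcal X=\{j\in\mathcal B':j_J=z\}$ and repeat.

By maximality, for every nonempty $I$ disjoint from $J$ and every $z'$,
$$\Pr_{j\in\mathcal X}(j_I=z')\le R^{-|I|}.\tag{EC.11}$$
Moreover, $|\mathcal B'|\le R^{|J|}|\mathcal X|\le\delta^{|J|}m^n$. Apply this at the first step with $|J|\ge s$. It shows that the pieces with $|J|\ge s$ have total probability at most $\delta^s$.

*Good pairs.* For a piece $\mathcal X$ with fixed set $J$ and a decoding $\sigma$, let $Z_\psi=\mathbb E_{j\in\mathcal X}\,\psi(\sigma(j))$. Let $U$ be the union of $J$ and the supports of all characters with $|Z_\psi|>\eta$. Call $(\sigma,\mathcal X)$ *good* if $|U|\le r$, and *bad* otherwise.

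The function $p_U=\sum_{\operatorname{supp}\psi\subseteq U}Z_\psi\psi$ is the density of the coordinates of $\sigma(j)$ in $U$, for $j$ uniform in $\mathcal X$. It is thus nonnegative. For a good pair, (2) gives
$$\mathbb E_{j\in\mathcal X}\,\varphi(\sigma(j))\ge\mathbb E[\varphi\,p_U]-\eta H\ge-\eta H.$$

*Bad pairs are rare.* Fix a piece with $|J|\le r$. If $(\sigma,\mathcal X)$ is bad, there is a sequence of at most $n$ characters $\psi^1,\psi^2,\dots$ with all $|Z_{\psi^i}|>\eta$, such that the sets
$$I_i=\operatorname{supp}\psi^i\setminus\big(J\cup\operatorname{supp}\psi^1\cup\dots\cup\operatorname{supp}\psi^{i-1}\big)$$
are nonempty and have total size at least $r+1-|J|$. There are $O(1)$ candidate sequences. Fix one.

Condition on all $\sigma_v$ with $v\notin I_i$. This determines $Z_{\psi^1},\dots,Z_{\psi^{i-1}}$, and leaves
$$Z_{\psi^i}=\sum_{z\in\mathbb F_m^{I_i}}c_z\prod_{v\in I_i}\psi^i_v(\sigma_v(z_v)),\qquad|c_z|\le\Pr_{j\in\mathcal X}(j_{I_i}=z).$$
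By (EC.11), $\sum_zc_z^2\le R^{-|I_i|}$. The signs $\psi^i_v(\sigma_v(\cdot))$ are uniform, $2\ell$-wise independent within each slot, and independent across slots. The $2\ell$-th moment of $Z_{\psi^i}$ is therefore the same as for fully independent signs.

Bonami's inequality states that a multilinear polynomial $Z$ of degree $s$ in independent uniform signs satisfies $\mathbb EZ^{2\ell}\le(2\ell-1)^{\ell s}(\mathbb EZ^2)^\ell$, see O'Donnell (2014, Chapter 9). So the conditional moment is $O(R^{-\ell|I_i|})=O(\delta^{|I_i|})$. By Markov's inequality, the conditional probability that $|Z_{\psi^i}|>\eta$ is also $O(\delta^{|I_i|})$.

Multiplying over $i$ and summing over sequences shows that $(\sigma,\mathcal X)$ is bad with probability $O(\delta^{r+1-|J|})$. The pairs $(\sigma,j)$ that belong to bad pairs thus have total probability at most
$$\delta^{r+1}+\sum_{s=0}^r\delta^s\,O(\delta^{r+1-s})=O(\delta^{r+1}).$$
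Since $|\varphi|\le H$, this proves (EC.10).

*From rectangles to factorizations.* Write $f(\sigma(j))=\sum_{i=1}^N\xi_i(\sigma)\zeta_i(j)$ with nonnegative factors. Each product is at most one, so we may rescale both factors to take values in $[0,1]$. Each product is then an average of indicators of rectangles $\{\xi_i>s\}\times\{\zeta_i>s'\}$, over $(s,s')\in[0,1]^2$. Averaging (EC.10) and summing over $i$ gives
$$-2\eta H=\mathbb E[\varphi f]\ge-\eta H\,\mathbb E f-N\,O(\delta^{r+1}).$$
As $\mathbb Ef\le1$, we obtain $N=\Omega(\delta^{-(r+1)})=\Omega\big(m^{(r+1)\ell/(\ell+1)}\big)$. ∎
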